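# Estimating the Best Score Nearly Suffices for Finding the Best Hypotheses under Instance-Averaging Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling algorithms for the $n$-best hypotheses problem estimate the utility of every hypothesis, and their worst-case sample size is proportional to $\log|H|$. A much weaker ability is necessary for any algorithm: estimating one number, the utility of the best hypothesis. We prove that this ability is also nearly sufficient, provided that the record and hypothesis spaces are finite and the utility is the average of a $[0,1]$-valued function over the records.

For every $\alpha>0$ there is a constant $C$ with the following property. If $m$ records suffice to estimate the best utility with bias $\varepsilon/C$ on every database, then $C(m/\varepsilon)^C(1+\log|H|)^{\alpha}\log(2/\delta)$ records suffice to find an $\varepsilon$-optimal hypothesis with confidence $1-\delta$. No dimension bound is assumed, and a corresponding statement holds for the $n$ best hypotheses.

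We also prove two negative results. The dependence on $|H|$ cannot be removed altogether. For a utility that is not an average, four records may suffice for estimation while selection needs order $\log|H|$. Our bounds concern the number of records read; the algorithm is not computationally efficient.

**Keywords:** Sampling, sample complexity, estimation versus selection, large hypothesis spaces.

## 1. Introduction

A discovery algorithm that works on a random sample should deliver its guarantee after reading as few records as possible. Scheffer and Wrobel (2002) formalized the task as the approximate $n$-best hypotheses problem. They solved it for every utility that can be estimated, hypothesis by hypothesis, with vanishing error. Like earlier methods (Maron and Moore, 1994; Toivonen, 1996), theirs relies on a union bound, which costs a factor $\log|H|$. Later work replaces this factor by the VC dimension or pseudodimension (Riondato and Upfal, 2014; Riondato and Vandin, 2020).

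These quantities measure the cost of estimating all utilities, which can greatly exceed the cost of finding a good hypothesis. For example, let $H$ contain all subsets of the record space, and let the utility be the fraction of records covered. Estimating all utilities is expensive, but the full set is optimal and can be returned immediately. Less trivial examples arise in stochastic convex optimization (Shalev-Shwartz et al., 2010). The usual bounds therefore do not tell us how many records a given discovery problem needs.

There is one simple necessary condition. An algorithm that finds a nearly best hypothesis can evaluate it, and so can estimate the *best score* $\max_h f(h,D)$. The converse is far from clear. An estimator might recognize that the records fit some common pattern without learning which pattern it is. Under distributional assumptions, estimation can indeed be quadratically cheaper than learning (Kong and Valiant, 2018).

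Nor can we locate the best hypothesis by repeatedly halving $H$, because subspaces need not inherit the estimator. In the example above, the best score is always one. Among the subsets that contain exactly half of the record space, it is hard to estimate.

We show that a converse nevertheless holds for all bounded instance-averaging utilities on finite spaces. Selection costs a polynomial in the cost of estimating the best score, times an arbitrarily small power of $\log|H|$. The degree of the polynomial and a constant-factor loss of accuracy depend only on that power. The factor $\log|H|$ may also be replaced by the number of bits in a record.

Section 2 defines the two problems and proves the easy direction. Section 3 gives the algorithm and the main theorem, whose central argument is in Appendix A. Section 4 contains instantiations and the two negative results. Section 5 discusses related work and what remains open.

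## 2. Selection and Estimation Problems

Let $X$ be a finite space of records. A database is a multiset of records, which we identify with its frequency distribution $P$ on $X$. Algorithms draw records independently from $P$. Logarithms are natural unless a base is shown.

Unless stated otherwise, the utility is *instance-averaging*. Each hypothesis $h$ in a finite space $H$ assigns a score $h(x)\in[0,1]$ to each record, and

$$f(h,P)=\mathbb E_{x\sim P}\,h(x),\qquad \varphi_H(P)=\max_{h\in H}f(h,P).$$

We omit the subscript when the space is clear. The best score $\varphi$ is convex in $P$ and 1-Lipschitz in total variation distance. We measure the size of the problem by

$$L=1+\log\min\{|H|,|X|\}.$$

**Definition 1 (Selection size)** *Let $1\le n<|H|$ and $0<\varepsilon,\delta\le1$. Following Scheffer and Wrobel (2002), call a set $G$ of $n$ hypotheses an $\varepsilon$-solution if $f(h',P)\le f(h,P)+\varepsilon$ for all $h\in G$ and $h'\notin G$. Let $M_n(\varepsilon,\delta)$ be the least number of records with which some algorithm returns an $\varepsilon$-solution with probability at least $1-\delta$ on every database.*

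**Definition 2 (Estimation size)** *Let $m(H,\gamma)$ be the least $m\ge1$ for which some function $e:X^m\to[0,1]$ satisfies*

$$\big|\mathbb E_{P^m}\,e-\varphi_H(P)\big|\le\gamma\quad\text{for every database }P. \tag{1}$$

*Let $m_n(\gamma)$ be the maximum of $m(H\setminus G,\gamma)$ over all $G\subseteq H$ with $|G|<n$.*

Equation 1 restricts only the bias, so any estimator with mean absolute error $\gamma$ qualifies. By continuity it extends from databases to all distributions on $X$. For $n=1$, the definition involves only the single number $\varphi_H(P)$.

**Proposition 3 (Estimation is necessary)**

$$m_n(2\varepsilon+\delta)\le M_n(\varepsilon,\delta)+\lceil\varepsilon^{-2}\log(2n)\rceil .$$

**Proof.** Fix $G$ with $|G|<n$, and run the selection algorithm on $H$ to obtain $G'$. The set $G'\setminus G$ is nonempty. If $G'$ is an $\varepsilon$-solution, the best member of $G'\setminus G$ has utility within $\varepsilon$ of $\varphi_{H\setminus G}(P)$.

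Evaluate $G'\setminus G$ on $v=\lceil\varepsilon^{-2}\log(2n)\rceil$ further records and report the largest empirical utility. By Hoeffding's lemma, the expected largest deviation is at most $\sqrt{\log(2n)/(2v)}\le\varepsilon$. The bias is therefore at most $2\varepsilon+\delta$. Averaging over the algorithm's internal randomness makes the estimator deterministic. ∎

The same obstruction applies to sequential algorithms. If one reads at most $M$ records in expectation on every database, stopping it after $M/\delta$ records adds at most $\delta$ to its failure probability.

## 3. The Leave-One-Out Sampling Algorithm

Returning a hypothesis that is best on the sample does not suffice. In the example of Section 1, the set of sampled records is such a hypothesis. We instead use a rule that performs well on a record it has not seen.

A *selector of size $t$* is a randomized map $\sigma$ from multisets of $t-1$ records to hypotheses. Its *loss* is

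$$\max_{S}\Big[\varphi(S)-\frac1t\sum_{x\in S}\mathbb E\,\sigma(S-x)(x)\Big], \tag{2}$$

where $S$ ranges over multisets of $t$ records and the sum respects multiplicities. Minimizing the loss is a finite linear program that does not involve the database.

**Theorem 4** *Let $r\ge4$ be an integer, let $0<\gamma\le1$, and put $k=\lceil m(H,\gamma)^2/\gamma\rceil$. Then $H$ has a selector with loss at most $2(r+2)^r\gamma$ and size*

$$t\le\big(16(r+2)k\big)^{r+4}\,(L/\gamma)^{4/r}. \tag{3}$$

Appendix A proves Theorem 4. The algorithm in Table 1 turns selectors into a solution of the $n$-best problem. It never calls the estimator, which is needed only in the analysis.

**Table 1:** Leave-one-out sampling for the $n$-best hypotheses problem

---

**Input:** $n,\varepsilon,\delta$. **Output:** a set $G$ of $n$ hypotheses.

1. **Let** $G=\emptyset$, $\rho=\lceil\log_2(2n/\delta)\rceil$ and $v=\lceil8\varepsilon^{-2}\log(4n\rho/\delta)\rceil$.
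2. **Repeat** $n$ times:
   - (a) Find the least $t$ for which $H\setminus G$ has a selector $\sigma$ of size $t$ and loss at most $\varepsilon/4$.
   - (b) Apply $\sigma$ independently to $\rho$ fresh samples of $t-1$ records each.
   - (c) Evaluate the resulting candidates on $v$ fresh records, and **add** the empirically best one to $G$.
3. **Output** $G$.

---

**Theorem 5 (Estimation is nearly sufficient)** *For every $\alpha>0$ there is a constant $C$ such that the following holds for all finite $X$ and $H$ and all instance-averaging utilities with scores in $[0,1]$. On every database, the algorithm returns an $\varepsilon$-solution with probability at least $1-\delta$, and it reads at most*

$$C\,n\log\frac{2n}{\delta}\cdot\Big(\frac{m_n(\varepsilon/C)}{\varepsilon}\Big)^{C}L^{\alpha} \tag{4}$$

*records.*

**Proof.** Consider one iteration, condition on the current $G$, and write $\varphi=\varphi_{H\setminus G}$. Let $S$ consist of $t$ independent records $x_1,\dots,x_t$. Symmetry, Equation 2 and convexity give

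$$\mathbb E f\big(\sigma(x_1,\dots,x_{t-1}),P\big)\ge\mathbb E\varphi(S)-\varepsilon/4\ge\varphi(P)-\varepsilon/4 .$$

By Markov's inequality, each candidate is within $\varepsilon/2$ of $\varphi(P)$ with probability at least $1/2$. The probability that none is so close is at most $\delta/(2n)$.

By Hoeffding's inequality, all evaluations in step 2(c) are accurate to $\varepsilon/4$, except with probability $2\rho e^{-v\varepsilon^2/8}\le\delta/(2n)$. Hence, with probability at least $1-\delta$, every hypothesis added is within $\varepsilon$ of the best one then remaining. In that case the output is an $\varepsilon$-solution.

For the sample size, apply Theorem 4 to each $H\setminus G$ with $r=\max\{4,\lceil4/\alpha\rceil\}$ and $\gamma=\varepsilon/(8(r+2)^r)$. Each iteration reads at most $\rho t+v$ records, and Equation 4 follows. ∎

## 4. Instantiations

### 4.1 The Best Score on the Sample

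The simplest estimator is the best score on the sample itself. Let $o(\gamma)$ be the least $s$ such that, on every database, the best score on $s$ random records exceeds $\varphi(P)$ by at most $\gamma$ in expectation. By convexity this bias is nonnegative. Together with Lemma 9 in the appendix, this gives

$$m_1(\gamma)\le o(\gamma),\qquad o(3\gamma)\le\lceil m_1(\gamma)^2/\gamma\rceil .$$

Thus, for $n=1$, the amount by which the sample overstates the best score determines the selection size. It does so up to a polynomial, a rescaling of the accuracy and the factor $L^\alpha$. This remains true when the hypotheses that attain the best sample score are useless on the database.

### 4.2 Polynomial Estimation Rates

If estimation is possible at every accuracy, we can let $r$ grow.

**Corollary 6** *Fix $n,\varepsilon,\delta,c$ and $d$. Uniformly over all spaces with $m_n(\gamma)\le d\gamma^{-c}$ for $0<\gamma\le1$,*

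$$M_n(\varepsilon,\delta)\le\exp\Big(O\big((\log L)^{2/3}(\log\log L)^{1/3}\big)\Big)=L^{o(1)}\qquad(L\to\infty).$$

**Proof.** With $\gamma=\varepsilon/(8(r+2)^r)$ we have $\log k=O(r\log r)$. Equation 3 then gives $\log t=O(r^2\log r+(\log L)/r)$. Choose $r$ of order $(\log L/\log\log L)^{1/3}$. ∎

### 4.3 Accuracy and Subgroup Utilities

Classification accuracy is instance-averaging for any finite set of labels. Theorem 5 therefore relates proper agnostic multiclass learning to estimating the best achievable accuracy.

The theorem also applies to utilities of the form

$$f(h,P)=c(P)+\Lambda\max_{z}\mathbb E_P\,u_{h,z},$$

where $z$ ranges over a finite set, $u_{h,z}$ takes values in $[0,1]$, $\Lambda>0$, and $c$ does not depend on $h$. We run the algorithm on the pairs $(h,z)$ with accuracy $\varepsilon/\Lambda$, and remove all pairs containing $h$ once $h$ is chosen. The estimation assumption then concerns the best score among the remaining pairs.

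Consider a subgroup with generality $g$ and target frequency $p$. If the default probability $p_0$ is a given constant, the utilities $g(p-p_0)$ and $g|p-p_0|$ have this form, with $z$ a sign. If $p_0$ is the frequency of the binary target $y$ in the database and $0<g<1$, the Gini utility satisfies

$$\frac g{1-g}(p-p_0)^2=p_0(1-p_0)-\min_{z_0,z_1\in[0,1]}\mathbb E\,(y-z_{\mathbf 1[x\in h]})^2 .$$

It has the required form, up to an arbitrarily small error, once $z_0,z_1$ are restricted to a grid. The impossibility argument of Scheffer and Wrobel (2002, Theorem 12) does not apply under this reading of $p_0$, because $g$ cannot approach one while $p-p_0$ stays away from zero.

### 4.4 Negative Results

We first show that the factor depending on $L$ cannot be dropped. We use two published facts.

- **Januszkiewicz and Świątkowski (2003, 2006).** For every $d\ge2$ there is a finite nonempty graph without induced 4-cycles in which every maximal clique has $d$ vertices, and every clique with $d-1$ vertices lies in exactly two maximal cliques. It is the graph of a compact flag-no-square pseudomanifold of dimension $d-1$.
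- **Farber (1989); Balas and Yu (1989).** A graph on $N\ge1$ vertices without induced 4-cycles has at most $N^2$ maximal cliques.

**Theorem 7** *For every $d\ge2$ there is a space of $\{0,1\}$-valued hypotheses such that $M_1(1/8,1/8)>d/2$, although for every $s\ge8$ the best score on $s$ records has bias at most $2\sqrt{2\log(s)/s}$ on every database.*

**Proof.** Let $X$ be the vertex set of the first graph above, and let $H$ consist of the indicators of its maximal cliques.

*Estimation.* Fix $P$, and let $b_s$ be the expected best score on $s$ records. Condition on a sample of $s^2$ records. Its induced subgraph has at most $s^4$ maximal cliques, and these determine the best score of every subsample. Hoeffding's moment bound also holds for sampling without replacement (Hoeffding, 1963), so

$$b_s\le b_{s^2}+\sqrt{\log(s^4)/(2s)}=b_{s^2}+\sqrt{2\log(s)/s}.$$

Apply this to $s,s^2,s^4,\dots$. For $s\ge8$, each error term is at most half the preceding one. Since $b_s\ge\varphi(P)$ and $b_s\to\varphi(P)$, the bias bound follows.

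*Selection.* Let $P$ be uniform on a uniformly random maximal clique $K$, so that $\varphi(P)=1$. Suppose an algorithm reads at most $d/2$ records, and let $T$ be the set of vertices seen. Given the sample, $K$ is uniform among the maximal cliques containing $T$.

Consider the pairs $(K,x)$ with $T\subseteq K$ and $x\in K\setminus T$. Match $(K,x)$ with $(K',x')$, where $K'=(K\setminus\{x\})\cup\{x'\}$ is the other maximal clique containing $K\setminus\{x\}$. This is a perfect matching of the pairs. The vertices $x$ and $x'$ are nonadjacent, since no clique has $d+1$ vertices.

Every hypothesis therefore covers at most half of $K\setminus T$ in conditional expectation. The expected utility of the output is at most $1/2+|T|/(2d)\le3/4$. A successful algorithm would achieve at least $(7/8)^2>3/4$. ∎

Theorem 7 and Corollary 6 together show that, over spaces with this estimation rate, the worst-case selection size is unbounded but grows more slowly than every power of $L$.

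Our second result shows that averaging matters. For the wider class of utilities handled by Scheffer and Wrobel, an estimator for the best score may save nothing over the union bound.

**Theorem 8** *For every power of two $D\ge2$ there are a space with $\log|H|\le18D$ and a utility with values in $[0,1]$ such that:*

1. *every hypothesis has a confidence bound $O(\sqrt{\log(2/\delta)/s})$ on $s$ records, with an absolute constant;*
2. *the best score has an unbiased estimator that uses four records;*
3. *$M_1(1/20,1/20)>D$.*

**Proof.** Let $\mathbb F$ be the field with $16D$ elements. A record is a pair $(j,w)$, where $j\in\mathbb F$ and $w$ is a polynomial of degree at most $D$. Its label $\beta(w)\in\{0,1\}$ is a fixed nonzero $\mathbb F_2$-linear function of the coefficient of degree $D$.

A hypothesis is a map $h:\mathbb F\to\{0,1,*\}$ with at most $D$ stars, so $\log|H|\le16D\log3<18D$. It covers $(j,w)$ if $h(j)\in\{\beta(w),*\}$. Let $\operatorname{cov}(h,P)$ be the fraction of records covered. Let $\operatorname{agr}(P)$ be the probability that two independent records $(j,w)$ and $(j',w')$ satisfy $w(j')=w'(j)$. Define

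$$f(h,P)=\min\big\{\operatorname{cov}(h,P),\ \tfrac23\operatorname{agr}(P)^2\big\}.$$

(1) The empirical values of $\operatorname{cov}$ and $\operatorname{agr}$ have bias at most $1/s$, and change by at most $2/s$ when one record changes. The bounded differences inequality gives the claim.

(2) Write $a=\operatorname{agr}(P)$. We show that some hypothesis has coverage at least $\frac23a^2$. If some $D$ values of $j$ carry half of the mass or more, put stars there and use the majority label elsewhere. This covers at least $3/4$.

Otherwise, draw $j$, draw $w$ and $\tilde w$ independently given $j$, and draw an independent record $(j',w')$. Jensen's inequality gives

$$\Pr[w(j')=w'(j)=\tilde w(j')]\ge a^2 .$$

Distinct polynomials agree on at most $D$ points, which carry less than half of the mass. Hence $\Pr[w\ne\tilde w]\le2(1-a^2)$. The majority labels therefore cover at least

$$\max\{\tfrac12,\,2a^2-1\}\ge\tfrac23\cdot\tfrac12+\tfrac13(2a^2-1)=\tfrac23a^2 .$$

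The best score thus equals $\frac23a^2$ on every database. Two independent pairs of records estimate it without bias.

(3) Choose a uniformly random symmetric polynomial $F(z,z')$ of degree at most $D$ in each variable. Let the database consist of the records $(j,F(j,\cdot))$ for $j\in\mathbb F$. Its best score is $2/3$.

Suppose the algorithm reads $D$ records, with indices $j_1,\dots,j_D$, and put $p(z)=\prod_i(z-j_i)$. Adding $c\,p(z)p(z')$ to $F$ preserves these records. For any unseen $j$, it shifts the degree-$D$ coefficient of $F(j,\cdot)$ by $c\,p(j)$, where $p(j)\ne0$. Every unseen label is therefore uniform given the sample.

At most $2D$ indices are seen or starred, so the expected coverage is at most $9/16$. A successful algorithm would have expected utility at least $\frac{19}{20}(\frac23-\frac1{20})>\frac9{16}$. ∎

## 5. Discussion and Related Results

The closest earlier result is due to Shalev-Shwartz et al. (2010). They showed that learnability in the general setting forces the empirical optimum to converge to the true optimum, even when uniform convergence fails. They also characterized learnability by the existence of a stable learning rule that is asymptotically optimal on the sample. Theorem 5 is a quantitative converse to the first statement for finite problems, and we know of no earlier converse of this generality. For infinite classes, Ben-David et al. (2019) showed that the solvability of such a maximization problem can be independent of ZFC.

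Whether testing is easier than learning was asked by Goldreich et al. (1998). Blais et al. (2021) give lower bounds and separations for distribution-free testing of Boolean classes. Jiao et al. (2019) find logarithmic savings for estimating the optimum in specific problems, and Kong and Valiant (2018) find polynomial savings under distributional assumptions. Our estimator must be valid on every database. The proof uses this, because it applies the estimator to artificial databases assembled from mutually conflicting records.

Several ingredients are borrowed. The leave-one-out criterion follows Haussler et al. (1994). The collision argument of Lemma 9 is standard; see, for example, Gollakota et al. (2023). Conditioning on a prefix by the chain rule appears in Raghavendra and Tan (2012) and Xu and Raginsky (2022).

Conditionally independent copies underlie the copy lemma of Zhang and Yeung (1998) and the box-norm arguments of Gowers (2007). Arrays of conflicting choices play a similar role in the counting bounds of Natarajan (1989) and Balas and Yu (1989). Our contribution is to copy records inside exchangeable blocks, which limits the information that the copies carry, and to iterate the resulting inequality.

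The idea of using the Januszkiewicz–Świątkowski complexes for a learning lower bound is due to Brukhim et al. (2022), who separated the Natarajan dimension from multiclass learnability. Theorem 7 adapts it to the estimation of the best score. The polynomials in Theorem 8 come from key distribution and verifiable secret sharing (Blom, 1984; Ben-Or et al., 1988).

Our results leave several gaps. The exponent $C$ in Theorem 5 grows as $\alpha$ shrinks, so the bound improves on the union bound only when the estimation size is below a small power of $\log|H|$. We do not know whether one exponent works for all $\alpha$. We also do not know the true growth in $L$ between Theorem 7 and Corollary 6. Finally, the bounds are worst-case over databases, and the linear program is far too large to solve in practice.

## Appendix A. Proof of Theorem 4

All random variables below take finitely many values. For a random record $x$ and side information $Z$, define

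$$V(x\mid Z)=\mathbb E\,\varphi\big(\operatorname{Law}(x\mid Z)\big)=\max_{g}\ \mathbb E\,g(Z)(x),$$

where $g$ maps values of $Z$ to hypotheses. This is the best expected score available to someone who knows $Z$. Additional information cannot decrease it.

We write $I$ for mutual information. Besides the chain rule and data processing, we use two standard facts and their conditional versions.

- **(I1)** If $y_1,\dots,y_s$ are independent given $Z$, then $I(y_{\le s};Z)\le\sum_iI(y_i;Z)$.
- **(I2)** If $y_1,\dots,y_s$ are independent, then $\sum_iI(y_i;Z)\le I(y_{\le s};Z)$.

Records are *exchangeable given $Z$* if permuting them preserves their joint law with $Z$. For exchangeable records, $V(x_j\mid x_{<j})$ is nondecreasing in $j$.

We think of $Z$ as advice, and ask how many records can replace it. The proof alternates between two statements.

**Statement $A(t,\lambda,\theta)$.** Whenever $x_1,\dots,x_t$ are exchangeable given $Z$,

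$$V(x_t\mid Z)\le V(x_t\mid x_{<t})+\theta+\lambda\,I(Z;x_{\le t}).$$

**Statement $B(\tau,\mu,\theta)$.** Whenever $y_1,\dots,y_\tau$ are independent and identically distributed given $Z$,

$$V(y_\tau\mid Z)\le V(y_\tau\mid y_{<\tau})+\theta+\mu\,I(Z;y_1).$$

Statement $B$ charges only for the information in a single record. Each statement implies its conditional version, in which the assumption and every term are conditioned on a further variable $U$. To see this, apply the statement for each value of $U$ and average.

### A.1 Two Preliminary Lemmas

The estimator enters the proof only through the first lemma.

**Lemma 9** *Let $x_1,\dots,x_k$ be independent records with arbitrary laws $Q_1,\dots,Q_k$, and let $\hat Q$ be their empirical distribution. Then*

$$\mathbb E\,\varphi(\hat Q)\le\frac1k\sum_j\varphi(Q_j)+3\gamma .$$

**Proof.** Let $m=m(H,\gamma)$, let $e$ satisfy Equation 1, and put $\bar Q=\frac1k\sum_jQ_j$. Draw $m$ independent uniform indices from $\{1,\dots,k\}$. Reading the corresponding records $x_j$ gives a sample from $\hat Q$. Drawing fresh records from the corresponding laws $Q_j$ gives a sample from $\bar Q$.

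Conditional on the indices being distinct, the two samples have the same law. The indices fail to be distinct with probability at most $m^2/(2k)\le\gamma$. The two expectations of $e$ therefore differ by at most $\gamma$. Two applications of Equation 1 give $\mathbb E\varphi(\hat Q)\le\varphi(\bar Q)+3\gamma$, and convexity finishes the proof. ∎

**Lemma 10** *$A(t,1/(8t\theta),\theta)$ holds for all $t\ge1$ and $\theta>0$.*

**Proof.** Put $R=I(Z;x_{\le t})$. By the chain rule, $I(Z;x_j\mid x_{<j})\le R/t$ for some $j$. Exchangeability, Pinsker's inequality and Jensen's inequality give

$$V(x_t\mid Z)\le V(x_j\mid Z,x_{<j})\le V(x_j\mid x_{<j})+\sqrt{R/(2t)} .$$

Now use $V(x_j\mid x_{<j})\le V(x_t\mid x_{<t})$ and $\sqrt{R/(2t)}\le\theta+R/(8t\theta)$. ∎

### A.2 From Statement A to Statement B

**Lemma 11** *If $s\ge2k$, then $A(s,\lambda,\theta)$ implies $B(ks,\,2k\lambda,\,\theta+6\gamma)$.*

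**Proof.** Let $y_1,\dots,y_{ks}$ be independent and identically distributed given $Z$, and put $\iota=I(Z;y_1)$. Divide the records into consecutive blocks $W_1,\dots,W_k$ of length $s$. Write $W$ for the whole sequence and $w_j=y_{js}$ for the last record of block $j$.

We construct a $k\times k$ array $Y$ of records, one row at a time, in the order $j=k,k-1,\dots,1$. Once the rows $Y_{>j}$ have been constructed, set

$$C_j=(W_{<j},Y_{>j}),\qquad Q_j=\operatorname{Law}(w_j\mid C_j).$$

Given $(Z,W,Y_{>j})$, draw the entries $Y_{j,1},\dots,Y_{j,k}$ independently from $Q_j$. By construction, $Y$ is independent of $Z$ given $W$, and for every column $a$,

$$(C_j,Y_{j,a})\ \overset{d}{=}\ (C_j,w_j). \tag{5}$$

*Step 1: Symmetry.* The law of $(Z,W,Y)$ is invariant under permutations within any block $W_l$. We prove this by downward induction, starting from the invariance of $(Z,W)$.

Suppose that the law of $(Z,W,Y_{>j})$ is invariant. A permutation within a block $l<j$ fixes $w_j$, so it leaves the conditional law $Q_j$ unchanged. Blocks $l\ge j$ are not arguments of $Q_j$. Adding row $j$ therefore preserves invariance.

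*Step 2: The rows have high scores.* Fix columns $a_1,\dots,a_k$. We claim that, for each $j$,

$$(W_{<j},Y_{j,a_j},\dots,Y_{k,a_k})\ \overset d=\ (W_{<j},w_j,\dots,w_k).$$

Equation 5 lets us replace $Y_{j,a_j}$ by $w_j$ on the left. This settles $j=k$. For $j<k$, the claim for $j+1$ then replaces the remaining entries, since $w_j$ is part of $W_{<j+1}$.

Taking $j=1$, we see that one entry from each row has the same joint law as $(w_1,\dots,w_k)$. The expected best score on $w_1,\dots,w_k$ is at least $V(y_1\mid Z)$, because the hypothesis chosen from $Z$ is one candidate.

Now choose the columns independently and uniformly. Given $Y$, the chosen entries are independent, and their laws are the empirical distributions $\hat Y_j$ of the rows. Apply Lemma 9 to these entries, and then to each row conditional on $C_j$. This gives

$$V(y_1\mid Z)\le\frac1k\sum_j\mathbb E\,\varphi(\hat Y_j)+3\gamma\le\frac1k\sum_jV(w_j\mid C_j)+6\gamma. \tag{6}$$

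*Step 3: The array carries little information.* Put $J=I(Y;W)$. The chain rule, the construction, (I1) and Equation 5 give

$$J=\sum_jI(Y_j;W\mid Y_{>j})\le\sum_jI(Y_j;C_j)\le k\sum_jI(w_j;C_j). \tag{7}$$

Since $w_j$ is independent of $W_{<j}$ given $Z$,

$$I(w_j;C_j)\le I(w_j;Z,W_{<j},Y)=\iota+I(w_j;Y\mid Z,W_{<j}).$$

Given $(Z,W_{<j})$, the $s$ records of $W_j$ are independent. By Step 1 they all have the same conditional mutual information with $Y$. Hence (I2) yields

$$I(w_j;Y\mid Z,W_{<j})\le\frac1s\,I(W_j;Y\mid Z,W_{<j}).$$

Summing over $j$, the mutual informations on the right add up to $I(W;Y\mid Z)\le I(W,Z;Y)=J$. Equation 7 therefore gives $J\le k^2\iota+(k/s)J$. Since $s\ge2k$,

$$J\le2k^2\iota. \tag{8}$$

*Step 4: Replacing the array by records.* By Step 1, the block $W_j$ is exchangeable given $(W_{<j},Y_{>j})$. Apply $A(s,\lambda,\theta)$ conditionally on $W_{<j}$, with advice $Y_{>j}$:

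$$V(w_j\mid C_j)\le V(y_{js}\mid y_{<js})+\theta+\lambda\,I(Y_{>j};W_j\mid W_{<j}).$$

The first term on the right is at most $V(y_{ks}\mid y_{<ks})$. The information terms sum to at most $J$. Averaging over $j$ and using Equations 6 and 8, we obtain

$$V(y_{ks}\mid Z)\le V(y_{ks}\mid y_{<ks})+\theta+6\gamma+2k\lambda\,\iota .\qquad∎$$

### A.3 From Statement B to a Stronger Statement A

**Lemma 12** *For every integer $a\ge1$, the statements $A(t,\lambda,\theta)$ and $B(\tau,\mu,\theta')$ together imply*

$$A\Big(t+a\tau,\ \frac\lambda a+\frac{\mu}{a\tau},\ \theta+\theta'\Big).$$

**Proof.** Put $N=t+a\tau$. Let $x_1,\dots,x_N$ be exchangeable given $Z$, and let $R=I(Z;x_{\le N})$. By the chain rule there is a $j\le a\tau$ with $I(Z;x_j\mid x_{<j})\le R/(a\tau)$. Write $U=x_{<j}$, and let $x'$ denote the last $t$ records.

We replace the advice by simulated records. Given $(Z,x_{\le N})$, draw $y_1,\dots,y_\tau$ independently from

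$$\operatorname{Law}(x_j\mid U,Z)=\operatorname{Law}(x_N\mid U,Z),$$

and put $Z'=y_{<\tau}$. Then $(U,Z',y_\tau)$ and $(U,Z',x_N)$ have the same law. Statement $B$, applied conditionally on $U$, gives

$$V(x_N\mid Z)\le V(y_\tau\mid U,Z)\le V(x_N\mid U,Z')+\theta'+\frac{\mu R}{a\tau}. \tag{9}$$

By data processing and (I1),

$$I(Z';x'\mid U)\le I(Z';Z\mid U)\le\tau\cdot\frac R{a\tau}=\frac Ra .$$

The records $x'$ are exchangeable given $(U,Z')$. Statement $A$, applied to them conditionally on $U$, therefore gives

$$V(x_N\mid U,Z')\le V(x_N\mid x_{<N})+\theta+\frac{\lambda R}a. \tag{10}$$

Equations 9 and 10 prove the claim. ∎

### A.4 Iteration

Put $\kappa=(r+2)k$ and let $a\ge4$ be an integer. Suppose that $A(s,\lambda,\theta)$ holds with $s\ge2ka^r$. Lemma 11 gives $B(ks,2k\lambda,\theta+6\gamma)$.

Keep this instance of $B$ fixed and apply Lemma 12 a total of $r+1$ times, starting from $A(s,\lambda,\theta)$. Each application adds $aks$ to the length and $\theta+6\gamma$ to the error. It changes the current coefficient $\tilde\lambda$ to $\tilde\lambda/a+2\lambda/(as)$. We obtain $A(s',\lambda',\theta')$ with

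$$s\le s'\le\kappa as,\qquad \lambda'\le\frac{\lambda}{a^{r+1}}+\frac{2\lambda}{s(a-1)}\le\frac\lambda{a^r},\qquad \theta'+6\gamma=(r+2)(\theta+6\gamma). \tag{11}$$

Thus multiplying the length by $\kappa a$ divides the price of advice by $a^r$.

Since $k\gamma\ge1$, Lemma 10 provides the starting point $A(2ka^r,a^{-r},\gamma)$. After $r-1$ applications of Equation 11, we have $A(t,\lambda,\theta)$ with

$$t\le\kappa^ra^{2r},\qquad\lambda\le a^{-r^2},\qquad\theta+6\gamma=7(r+2)^{r-1}\gamma .$$

Let $u=(\kappa^rL/\gamma)^{2/r^2}\ge1$ and choose $a=\max\{4,\lceil u\rceil\}\le4u$. Then

$$t\le(16\kappa)^r\kappa^4(L/\gamma)^{4/r},$$

which implies Equation 3. Since $r\ge4$, we also have $\lambda tL\le\kappa^rL\,a^{-r^2/2}\le\gamma$.

### A.5 Construction of the Selector

Consider the following finite zero-sum game. One player chooses a multiset $S$ of $t$ records. The other chooses a map $g$ from multisets of $t-1$ records to $H$, and pays

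$$\varphi(S)-\frac1t\sum_{x\in S}g(S-x)(x).$$

Fix any distribution of $S$. List $S$ in uniformly random order as $x_1,\dots,x_t$, and let $Z$ be a best hypothesis on $S$, chosen as a function of $S$. The records are exchangeable given $Z$, and

$$V(x_t\mid Z)\ge\mathbb E\,\varphi(S),\qquad I(Z;x_{\le t})\le\min\{\log|H|,\ t\log|X|\}\le tL .$$

By exchangeability, $V(x_t\mid x_{<t})$ is attained by a map $g$ that depends only on the multiset of the first $t-1$ records. Statement $A(t,\lambda,\theta)$ bounds the expected payment of this $g$ by

$$\theta+\lambda tL\le7(r+2)^{r-1}\gamma\le2(r+2)^r\gamma .$$

By the minimax theorem, some distribution over maps $g$ achieves this bound for every $S$. That distribution is the required selector, and Theorem 4 follows. ∎
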